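# The complexity of arbitrage in Automated Market Makers with integer amounts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theories of Automated Market Makers (AMMs) usually treat token amounts as real numbers, while implementations store integers and round outputs down. We show that this difference changes the complexity of arbitrage. Once outputs are rounded, it is PSPACE-complete to decide whether a trader who uses only her own funds can make a profit, even when the number of AMMs is a fixed constant. This holds for the constant product with any rational fee. It also holds for every output-bounded, monotonic, homogeneous and reversible swap rate function that is locally Lipschitz and computable in polynomial time. Seven AMMs suffice to make every profitable strategy exponentially long in the size of the state. For the constant product we locate the source of the hardness: the problem is in P with real amounts, and it is NP-complete with integer amounts and free flash loans.

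## 1 Introduction

An Automated Market Maker (AMM) is a smart contract that holds reserves of two token types and exchanges one for the other at a rate computed from those reserves. AMMs rely on arbitrage to keep their rates consistent: if some sequence of swaps turns an amount of a token into a larger amount, a trader is expected to find it and fire it. This presupposes that such sequences can be found.

Bartoletti, Chiang and Lluch-Lafuente [BCL22] model users and AMMs as a transition system, parameterised by a *swap rate function*. They isolate conditions on this function under which swaps can be merged and undone, and under which the best swap on an AMM is the one that aligns its rate with external prices. They regard efficient computation of this solution as a desideratum, and give a closed formula for the constant product. Their analysis makes two idealisations: amounts are real numbers, and the trader can afford the optimal swap, if necessary through a flash loan. Integer rounding is listed as a possible extension [BCL22, §8.4].

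Rounding costs less than one unit per swap, so one may expect a tractable theory of arbitrage across several AMMs to survive it, at least for a well-chosen swap rate function. We prove that it does not, unless P = PSPACE. A deep AMM that rounds down can be made to preserve value only in one direction, and only on multiples of a chosen amount. The wallet of a trader who cannot afford to lose value then behaves as the memory of a machine, and her first profit comes only when that machine accepts.

### 1.1 Contributions

We study the following question: can a trader who holds $V$ units of a token reach, by swaps, a state where she holds more than $V$ units of it? Our main results apply to all *regular* swap rate functions (Definition 2.1), a class that includes the functions named in the abstract.

1. We prove that, with integer amounts and no loans, the question is PSPACE-complete already for a fixed number of AMMs (Theorem 5.1). With an unbounded number of AMMs, it stays PSPACE-complete when $V$ is polynomially small.

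2. The reduction has an exponential gap. In positive instances the trader can earn any prescribed amount, given in binary. In negative instances she cannot increase her net worth at unit prices, even by depositing, redeeming or creating AMMs. Hence the best profit cannot be approximated within any factor in polynomial time, unless P = PSPACE.

3. We construct states with seven AMMs and reserves of $O(\log V)$ bits in which a profit is possible but takes more than $V$ swaps (Theorem 5.2). This bound is unconditional.

4. For the constant product with any rational fee, we determine what happens when either idealisation is restored (Theorems 6.2 and 6.3):

| Amounts | Funds | Any number of AMMs | Fixed number of AMMs |
|---|---|---|---|
| real | own | in P | in P |
| integer | free flash loans | NP-complete | in P |
| integer | own | PSPACE-complete | PSPACE-complete (for a large enough constant) |

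All proofs are in the Appendices.

### 1.2 Related Work

With real amounts, arbitrage and routing across AMMs are formulated as convex programs over net trades [DEP21, ACEB22], and profitable cycles are found by negative-cycle detection [ZQC+21]. Fixed transaction costs lead to mixed-integer programs [ACEB22, ELS26], whose integer variables select the AMMs to use. The convex and mixed-integer formulations constrain the trader's final balances. Our PSPACE lower bound comes from the intermediate ones, which the wallets of [BCL22] make explicit.

The work [DBL26] adds fees to the model of [BCL22], solves the arbitrage problem for one AMM, and shows that splitting a swap is disadvantageous. Rounding errors are analysed for a single AMM in [ZCP18] and [TG25]. The latter also uses model checking to exclude short rounding-only arbitrages in a small model. Theorem 5.2 shows that, with several AMMs, no search of polynomial depth is complete. We know of no earlier PSPACE lower bound for arbitrage on AMMs.

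Our reduction passes through Petri nets in which each transition has one input place and one output place. Mayr and Weihmann [MW16] proved that reachability is PSPACE-complete for such nets, so the insight that arc weights can replace synchronisation is not ours. Chen [Che26], improving on [FJ15], proved PSPACE-completeness for one bounded counter without control states, which amounts to two places and many transitions. We need nets that conserve tokens and terminate, and, to fix the number of AMMs, a fixed number of transitions. We therefore give a direct construction. It uses the classical counter simulation of Turing machines [Min67], complementary counters, and the encoding of tapes by conservative nets [JLL77].

The main new ingredient is the embedding of these nets into AMMs (Section 4). AMMs accept any amount in either direction, and their rates drift. The embedding must therefore withstand strategies of unbounded length that exploit these freedoms.

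## 2 A formal model of AMMs with integer amounts

We follow [BCL22], except that amounts are natural numbers.

### 2.1 AMM basics

A *state* consists of finitely many wallets $\mathsf A[\sigma]$ and AMMs $\{r_0:\tau_0,\ r_1:\tau_1\}$. Here $\sigma(\tau)$ is the balance of user $\mathsf A$ in token type $\tau$, and $r_0,r_1>0$ are reserves of two distinct *atomic* token types. There is at most one AMM for each pair of types. Shares in an AMM are units of a *minted* token type, whose total supply we denote by $S$.

Whenever we speak of *net worth*, every atomic token has price $1$, and so a share has price $(r_0+r_1)/S$.

### 2.2 AMM semantics

A user can fire the following transactions, provided that her wallet covers what she pays.

- **Swap.** She pays $x>0$ units of $\tau_0$ to the AMM and receives $\lfloor x\cdot SX(x,r_0,r_1)\rfloor$ units of $\tau_1$ from it, where $SX$ is the swap rate function. The other direction is symmetric.
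- **Deposit.** She pays $v_0,v_1>0$ units of $\tau_0,\tau_1$ and receives $\lfloor\min_i v_iS/r_i\rfloor$ new shares. If the AMM does not exist, it is created with reserves $v_0,v_1$, and she receives $v_0$ shares.
- **Redeem.** She burns $v$ shares, with $0<v<S$, and receives $\lfloor vr_i/S\rfloor$ units of each $\tau_i$.

### 2.3 The swap rate function

Let $SX:[0,\infty)\times(0,\infty)^2\to[0,\infty)$. We recall four properties from [BCL22]. The function is:

- *output-bounded* if $x\cdot SX(x,r_0,r_1)<r_1$;
- *monotonic* if it is non-increasing in $x$ and $r_0$, and non-decreasing in $r_1$;
- *homogeneous* if scaling all three arguments by a positive factor leaves it unchanged;
- *reversible* if $SX(x,r_0,r_1)=\kappa$ implies $SX(\kappa x,\,r_1-\kappa x,\,r_0+x)=1/\kappa$.

We write $X(\rho)=SX(0,1,\rho)$. For homogeneous $SX$, the internal exchange rate from $\tau_0$ to $\tau_1$ is $X(r_1/r_0)$.

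**Definition 2.1 (Regularity).** $SX$ is *regular* if it is output-bounded, monotonic, homogeneous and locally Lipschitz, and:

1. $X(\rho)X(1/\rho)\le1$ for all $\rho>0$;
2. $X(\rho)>1$ for some $\rho$;
3. $\lfloor x\cdot SX(x,r_0,r_1)\rfloor$ is computable in polynomial time on positive integers.

Condition 1 says that a small round trip on one AMM is not profitable. Condition 2 is necessary for hardness: without it, no swap returns more units than it takes.

Given the other requirements, reversibility implies both conditions. Setting $x=0$ gives the first. For the second, output-boundedness gives a swap rate below $1$, reversibility then gives one above $1$, and monotonicity transfers this bound to $X$.

The *constant product with fee* $1-\phi$,
$$SX_\phi(x,r_0,r_1)=\frac{\phi\,r_1}{r_0+\phi x},$$
has $X(\rho)=\phi\rho$. It is regular for every rational $\phi\in(0,1]$.

**Example 2.2.** Consider $\{3000:\tau_0,\ 2010:\tau_1\}$ under $SX_1$. Inputs of $1,\dots,6$ units of $\tau_0$ yield $0,1,2,2,3,4$ units of $\tau_1$. If we value $\tau_0$ at $1$ and $\tau_1$ at $3/2$, the inputs $3$ and $6$ preserve value, while the others lose some. Every swap in the opposite direction loses value, since its rate is below $3/2$. The AMM thus acts as a one-way channel for batches of size $3$. ◇

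### 2.4 Arbitrage

An *instance* is a state in which the trader $\mathsf A$ holds $V\ge1$ units of an atomic token $\tau$ and nothing else. The shares of the AMMs belong to other users, who stay idle. Numbers are written in binary.

An *arbitrage* is a sequence of swaps of $\mathsf A$ after which she holds more than $V$ units of $\tau$. The excess is its *profit*. We denote by $\mathrm{Arb}(SX)$ the problem of deciding whether an instance has an arbitrage.

## 3 Batch networks

We first study the channels of Example 2.2 in the abstract.

**Definition 3.1 (Batch network).** A *batch network* is a finite directed graph without loops, with a *capital* $V$, a *batch* $c(e)\in\{1,\dots,V\}$ for each edge $e$, and distinct nodes $s$ and $z$. The node $z$ has no outgoing edges and one incoming edge, whose batch is $V$.

A *marking* assigns a natural number to each node. A *move* along $e=(u,v)$ transfers exactly $c(e)$ units from $u$ to $v$, provided that $u$ holds that many. A *run* is a sequence of moves from the marking with $V$ units on $s$ and none elsewhere. It is *successful* if it ends with $V$ units on $z$. The network is *terminating* if it has no infinite run.

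Batch networks will simulate the following machines. A *transfer machine* has finitely many control states and counters, a *budget* $B$, and instructions $t=(q,i,j,w,q')$ with $1\le w\le B$. In control state $q$, if counter $i$ holds at least $w$ units, then $t$ moves $w$ units from $i$ to $j$ and enters $q'$. We allow $i=j$.

The machine starts in $q_0$, with $B$ units in counter $i_0$ and none in the others. It *accepts* if it can reach the control state $q_f$, and it is *terminating* if it has no infinite computation. Its *shape* is what remains after erasing $B$ and the amounts $w$.

**Lemma 3.2.** *Acceptance of terminating transfer machines is PSPACE-hard under each of the following restrictions: (a) the machines have one fixed shape; (b) the budget is polynomially bounded.*

A move inspects only one node, whereas an instruction depends on both a control state and a counter. We therefore represent control by an amount $3K$, where $K=B+1$ exceeds the content of all counters together.

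The network of a machine has capital $V=3K+B$. Its nodes include the control states and the counters. For each instruction $t=(q,i,j,w,q')$ it has a *fetch* node $f_t$, a *split* node $s_t$, a *delivery* node $d_t$, and the edges
$$q\xrightarrow{3K}f_t,\qquad i\xrightarrow{w}f_t,\qquad f_t\xrightarrow{3K+w}s_t, \tag{1}$$
$$s_t\xrightarrow{K}q',\qquad s_t\xrightarrow{2K+w}d_t,\qquad d_t\xrightarrow{2K}q',\qquad d_t\xrightarrow{w}j. \tag{2}$$
A dummy instruction $t_0$ with $w=B$, $j=i_0$ and $q'=q_0$ contributes only the nodes $s_{t_0},d_{t_0}$ and the edges (2). We let $s=s_{t_0}$. Finally, we add nodes $g,z$ and the edges
$$q_f\xrightarrow{3K}g,\qquad i\xrightarrow{1}g\ \text{ for each counter } i,\qquad g\xrightarrow{V}z. \tag{3}$$

The edge $d_t\to j$ could be used repeatedly, to turn control units into counter units. Splitting the control into $K$ and $2K$ makes this fatal: the part of size $K$ is stranded, and without it no node can ever hold $3K$ again.

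**Lemma 3.3 (Simulation).** *The network has a successful run if and only if the machine accepts. If the machine is terminating, so is the network.*

## 4 From batch networks to AMMs

Fix a regular $SX$. Choose integers $b,c_0\ge2$ with
$$\frac{c_0+2}{c_0-1}<X(b). \tag{4}$$
Let $L$ be an integer Lipschitz constant of $SX$, for the maximum norm, on $[0,1]\times[\frac12,2]\times[\frac1{2b},2b]$. Put $C=8b\max(b,L)$. These constants depend only on $SX$.

The first lemma quantifies how slowly the rate of a deep AMM moves.

**Lemma 4.1 (Perturbation).** *Let $R>0$, and let $r_0,r_1\ge R/(4b)$ be reals with $r_1/r_0\in[1/b,b]$. If $0\le x\le h\le R/C$ and $|r_i'-r_i|\le h$ for $i=0,1$, then*
$$|SX(x,r_0',r_1')-X(r_1/r_0)|\le\frac{Ch}{2R}.$$

### 4.1 The construction

Take a batch network whose batches are all at least $c_0$, and two positive integers $N$ and $G$. Think of $N$ as a bound on the length of runs, and of $G$ as the intended profit. Let
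$$\delta=\frac1{4V^2},\qquad H=2V(V^2+NG),\qquad R=8CV^2H.$$
We will use that $CH/R=\delta/2$ and $3\delta V<1/V$.

We build an instance $\Gamma$ with a token type $\tau_v$ for each node and $\tau_e$ for each edge. The trader holds $V$ units of $\tau_s$. For the analysis only, we assign *weights*
$$\pi(\tau_v)=1,\qquad \pi(\tau_e)=\frac{c(e)}{c(e)-1}\le2 .$$

Each edge $e=(u,v)$ gives an *entry* AMM from $\tau_u$ to $\tau_e$ and an *exit* AMM from $\tau_e$ to $\tau_v$. There is also one *prize* AMM, from $\tau_z$ to $\tau_s$. We call the stated direction *forward*; the trader is free to swap backward too.

For an AMM from $\tau_0$ to $\tau_1$, with weights $\pi_0,\pi_1$, the weighted internal rates are
$$\alpha=\frac{\pi_1}{\pi_0}X(r_1/r_0),\qquad \beta=\frac{\pi_0}{\pi_1}X(r_0/r_1).$$
By regularity, $\alpha\beta\le1$. By monotonicity, a forward swap of input weight $u$ returns weight at most $\alpha u$, and a backward one at most $\beta u$.

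Let $a=1+1/V$ for the prize AMM, and $a=1$ for the others. We choose the initial reserves so that
$$r_0=R,\qquad R/b\le r_1\le bR,\qquad a+\delta\le\alpha\le a+2\delta. \tag{5}$$

**Lemma 4.2.** *Integers $r_1$ satisfying (5) exist and can be computed in polynomial time.*

With these reserves, an entry AMM turns $c(e)$ units into $c(e)-1$, and the exit AMM turns them back into $c(e)$. The prize AMM turns $V$ units into $V+1$.

**Lemma 4.3 (Completeness).** *If the network has a successful run of $n\le N$ moves, then $\Gamma$ has an arbitrage of $(2n+1)G$ swaps with profit $G$.*

### 4.2 Arbitrary strategies

We now let $\mathsf A$ fire any transactions. For each AMM, let $\theta$ be the fraction of its shares held by the other users, and call $\theta r_0,\theta r_1$ its *passive reserves*. AMMs created by $\mathsf A$ have $\theta=0$.

The *holding* $\hat\sigma(\tau)$ of $\mathsf A$ in an atomic token is her balance $\sigma(\tau)$ plus her portions $(1-\theta)r_i$ of all reserves of $\tau$. Her net worth is $\sum_\tau\hat\sigma(\tau)$, which is at most
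$$U=\sum_\tau\pi(\tau)\,\hat\sigma(\tau).$$
Initially both quantities equal $V$. The *loss* of a transaction is the amount by which it decreases $U$.

A strategy may be long enough to move the reserves by much more than $H$. The next lemma shows that, even so, the first gain can occur in only one way.

**Lemma 4.4 (First gain).** *Consider a state reached from $\Gamma$ by transactions of $\mathsf A$, none of which has negative loss. In this state:*

*(a) every AMM of the construction has $1-\theta\le V/R$;*

*(b) an enabled transaction of $\mathsf A$ with negative loss must be a forward swap of exactly $V$ units on the prize AMM.*

So a trader who ever loses weight cannot recover it, and a trader who never does must follow the network. Call a *block* a sequence of consecutive moves along the same edge.

**Lemma 4.5 (Soundness).** *Suppose that a sequence of transactions of $\mathsf A$ from $\Gamma$ increases her net worth. Then it contains a forward swap on the prize AMM. Let $k$ be the number of swaps on AMMs of the construction that precede the first such swap.*

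*(a) If $k<2N$, the network has a successful run made of at most $k$ blocks.*

*(b) If $k\ge2N$, the network has a run of $N$ moves.*

## 5 The complexity of arbitrage

For a terminating network, a large enough $N$ excludes the second case of Lemma 4.5. This gives our main result.

**Theorem 5.1 (PSPACE-completeness).** *There is a constant $m$ such that, for every regular $SX$, the problem $\mathrm{Arb}(SX)$ is PSPACE-complete, and remains so under each of the following restrictions:*

*(a) the instance has $m$ AMMs;*

*(b) the trader's capital $V$ is polynomially bounded.*

*More precisely, under either restriction and for every language in PSPACE, a word and a binary number $G\ge1$ can be mapped in polynomial time to an instance with these properties. If the word is in the language, there is an arbitrage with profit $G$. Otherwise, no sequence of swaps, deposits and redeems of $\mathsf A$ increases her net worth.*

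The hardness does not rely on tokens of very different value. All prices are $1$, and the two initial reserves of each AMM are within a factor $b$ of each other. For $SX_\phi$ with $\phi>1/2$ we can take $b=2$.

In [BCL22], additivity merges consecutive swaps in the same direction into one. The next theorem shows that no comparable shortening is possible across AMMs in our setting.

**Theorem 5.2 (Long arbitrages).** *Let $SX$ be regular. For every even $V\ge2c_0$ there is an instance with capital $V$, six atomic token types, seven AMMs and reserves $O(V^5)$ that has an arbitrage of $2V+1$ swaps. In this instance, every sequence of transactions of $\mathsf A$ that increases her net worth contains more than $V$ swaps.*

For a fixed number $m$ of AMMs, this bound is optimal up to a polynomial. Indeed, if $T$ bounds the supply of each atomic token, then swaps reach at most $T^{2m}$ states, and a shortest arbitrage repeats none of them.

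**Example 5.3.** For the Uniswap v2 fee, $\phi=0.997$, we can take $b=2$, $c_0=5$, $L=34$ and $C=544$. With $V=500\,000$, the reserves in Theorem 5.2 are below $6\cdot10^{32}$, so they fit in the 112 bits used by that protocol. A trader without loans can make a profit, but only after more than half a million swaps. ◇

## 6 Variants of the basic model

We now show, for the constant product, that Theorem 5.1 depends on both the rounding and the finite wallet. Throughout this section $SX=SX_\phi$, with $\phi\in(0,1]$ rational. We use a known fact, a form of path deficiency [AC20, DBL26], which we prove for completeness.

**Lemma 6.1 (Merging).** *With real or integer amounts, consider a sequence of swaps on an AMM, in either direction. Up to exchanging the two token types, it changes the reserves $(r_0,r_1)$ into $(r_0+x,\ r_1-y)$, where $x\ge0$ and $y\le x\cdot SX_\phi(x,r_0,r_1)$.*

### 6.1 Real amounts

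Without rounding, arbitrarily small swaps are available, and the familiar cycle test is exact. This result is folklore.

**Theorem 6.2.** *With real amounts, an instance has an arbitrage if and only if the token types connected to $\tau$ by AMMs contain a cycle whose internal exchange rates have product greater than $1$. This is decidable in polynomial time.*

### 6.2 Flash loans

We model free, unlimited flash loans by allowing the balances of $\mathsf A$ to be negative during a sequence of swaps. They must be non-negative at its end.

**Theorem 6.3.** *With integer amounts and free flash loans, deciding whether an arbitrage exists is NP-complete. For every fixed number of AMMs it is in P.*

## 7 Conclusions

The conditions of [BCL22] on swap rate functions give a simple solution to arbitrage on one AMM with real amounts. We have shown a limit to extending that solution. Unless P = PSPACE, no regular swap rate function makes arbitrage tractable for several AMMs, integer amounts and a finite wallet. Unless NP = PSPACE, neither the presence nor the absence of arbitrage has short, efficiently checkable certificates in general.

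These are worst-case results. The instances are finely tuned, transaction costs are ignored, and the asymptotic statements need unbounded integers. Where free flash loans are available, Theorem 6.3 is the relevant bound. We have not optimised the constant $m$, and the least number of AMMs for which the problem is PSPACE-complete remains open.

## Appendix A. Proofs for Section 3

### Proof of Lemma 3.2

Fix a deterministic one-tape Turing machine that halts on all inputs and decides a PSPACE-complete language in polynomial space.

For item (a), use the standard simulation by a program with three counters [Min67]. Two counters hold the two halves of the tape as numerals in a fixed base, and the third serves to multiply and divide by the base. The program is fixed and deterministic. Its commands are increments and tests of the form "if $i=0$ go to $q'$, else decrement $i$ and go to $q''$". It starts with a positive code $\xi$ of the input word in the first counter and zero in the others, and it halts. All values stay below $M=2^{p(n)}$, where $p$ is a polynomial and $n$ is the length of the word.

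Give each counter $i$ a complement $\bar\imath$, so that the two always sum to $M$. An increment becomes $(q,\bar\imath,i,1,q')$. A test becomes the two instructions $(q,\bar\imath,\bar\imath,M,q')$ and $(q,i,\bar\imath,1,q'')$, exactly one of which is enabled. Let $B=3M$. Four initial instructions move $\xi$, $M-\xi$, $M$ and $M$ units from a fresh counter $i_0$ to the first counter and the three complements. The resulting machine is terminating, and its shape does not depend on the word.

For item (b), use one counter for each pair of a tape cell and a symbol. It holds $1$ if the cell contains the symbol, and $0$ otherwise. The budget is the number of cells, and an initial chain of instructions writes the initial tape. Control states record the state and head position of the Turing machine, with all accepting ones identified with $q_f$. Each step moves one unit from the counter of the symbol read to that of the symbol written. ∎

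### Proof of Lemma 3.3

Suppose that the machine accepts. Move once along each edge (2) of $t_0$, in the listed order. Then, for each executed instruction, move once along each of its edges (1) and (2), in the listed order. At the end, $q_f$ holds $3K$ units and the counters hold $B$ in total. The edges (3) bring all of them to $z$.

For the converse, write a marking as $\mathbf m=K\gamma+\zeta$, where $0\le\zeta(v)<K$ at each node $v$. We say that $\mathbf m$ *represents* the configuration with control state $q$ and counter values $\nu$ if the following hold. First, $\zeta$ sums to $B$, so that $\gamma$ sums to $3$. Second, for each counter $i$,
$$\zeta(i)+\sum_{t\text{ takes from }i}\zeta(f_t)+\sum_{t\text{ adds to }i}\big(\zeta(s_t)+\zeta(d_t)\big)\le\nu(i). \tag{6}$$
Third, $\gamma$ has one of these forms:

- **(F)** $\gamma(f_t)=3$ for an instruction $t$ leaving $q$.
- **(S)** For some $t$ entering $q$, possibly $t_0$, the support of $\gamma$ lies in $\{s_t,d_t,q\}$ and $\gamma(d_t)\in\{0,2\}$. Moreover, if $\gamma(s_t)\ge2$, then $\zeta(s_t)$ is at least the amount $w$ of $t$.
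- **(E)** $\gamma(g)=3$ and $q=q_f$.

The initial marking represents the initial configuration, in form (S).

We say that $\mathbf m$ is *dead* if, for some $t$ entering some $q$, we have $K\le\mathbf m(s_t)+\mathbf m(q)<2K$, every other split node holds less than $K$, and every delivery node holds less than $2K$.

In a dead marking every node holds less than $3K$, because $V-K<3K$. The only possible moves are therefore those out of counters, those from delivery nodes to counters, and $s_t\to q$. All of them lead to dead markings. So a run that reaches a dead marking cannot succeed.

Now let $\mathbf m$ represent $(q,\nu)$, and consider a move.

*Moves with batch below $K$.* These are $i\to f_t$, $i\to g$ and $d_t\to j$. If $\zeta$ at the tail covers the batch, the move changes only $\zeta$. It increases no left-hand side of (6) and affects no split node, so the new marking still represents $(q,\nu)$.

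Otherwise $\gamma$ is positive at the tail. Then we are in form (S), the move is $d_t\to j$, and we have $\gamma(d_t)=2$ and $\zeta(d_t)<w$. Afterwards $d_t$ holds less than $2K$, while $\mathbf m(s_t)+\mathbf m(q)\in[K,K+B]$. The new marking is dead.

*Moves with batch at least $K$.* Here $\gamma$ must be positive at the tail.

- In form (F), the move is $f_t\to s_t$, and it requires $\zeta(f_t)\ge w$. By (6), $t$ is enabled in $(q,\nu)$. The move transfers three units of $\gamma$ and $w$ units of $\zeta$ to $s_t$. The new marking represents the successor configuration, in form (S).
- In form (S), the moves $s_t\to q$ and $d_t\to q$ change only $\gamma$ and preserve (S). The move $s_t\to d_t$ requires $\gamma(s_t)\ge2$, whence $\gamma(d_t)=0$ and $\zeta(s_t)\ge w$. It transfers two units of $\gamma$ and $w$ units of $\zeta$, preserving (6) and (S). A move out of $q$ requires $\gamma(q)=3$, and gives form (F) or (E) for the same configuration.
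- In form (E), the move is $g\to z$, and it ends the run.

Hence a successful run passes through form (E), and the machine accepts.

Finally, the moves $f_t\to s_t$ of any run trace a computation of the machine. If the machine is terminating, there are finitely many of them. Without these edges the graph is acyclic, so the run is finite. ∎

## Appendix B. Proofs for Section 4

### Proof of Lemma 4.1

By homogeneity, $SX(x,r_0',r_1')=SX(x/r_0,\ r_0'/r_0,\ r_1'/r_0)$. This argument is at distance at most $h/r_0\le4bh/R\le1/(2b)$ from $(0,1,r_1/r_0)$. Both points thus lie in the box on which $L$ is a Lipschitz constant, and the two values differ by at most $4bLh/R\le Ch/(2R)$. ∎

Ratios of weights are at most $2$, so the corresponding bound for weighted rates is $Ch/R$. We use it in this form below.

### Proof of Lemma 4.2

Fix $r_0=R$, which is a multiple of $b$, and view $\alpha$ as a function of the integer $r_1\in[R/b,bR]$. The ratio $\pi_1/\pi_0$ lies between $(c_0-1)/c_0$ and $c_0/(c_0-1)$. From (4), $X(1/b)\le1/X(b)$ and $V\ge c_0$, we get
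$$\alpha(R/b)<1,\qquad \alpha(bR)>1+2/c_0\ge a+2\delta .$$
By Lemma 4.1 with $h=1$, consecutive values of $\alpha$ differ by at most $C/R=\delta/(2H)\le\delta/16$.

Let $x=32/\delta$, and define
$$\tilde\alpha(r_1)=\frac{\pi_1}{\pi_0}\cdot\frac{\lfloor x\cdot SX(x,xR,xr_1)\rfloor}{x}.$$
This is computable in polynomial time. Since $SX(x,xR,xr_1)=SX(1,R,r_1)$, Lemma 4.1 gives $|\tilde\alpha-\alpha|\le2/x+C/R\le\delta/8$.

Bisection finds $r_1$ with $\tilde\alpha(r_1-1)<a+\frac32\delta\le\tilde\alpha(r_1)$. Then $\alpha(r_1)$ is within $\delta/4$ of $a+\frac32\delta$, which gives (5). ∎

### Proof of Lemma 4.3

For each move along an edge of batch $c$, the trader swaps $c$ units on its entry AMM and then $c-1$ units on its exit AMM. After the run, she swaps $V$ units on the prize AMM. She repeats all of this $G$ times. We show by induction that these swaps return $c-1$, $c$ and $V+1$ units respectively. This implies that they are all enabled and that the profit is $G$.

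Each AMM is used at most $NG$ times, and each earlier use changed its reserves by at most $V+1$. So the reserves are within $H$ of their initial values, and the input is at most $H$. By Lemma 4.1 and (5), the weighted rate $(\pi_1/\pi_0)\,SX(x,r_0,r_1)$ lies in $[a,\ a+3\delta]$. The unrounded output is therefore at least the claimed integer, and exceeds it by at most $3\delta V<1$. ∎

### Proof of Lemma 4.4

For each atomic token, the holding of $\mathsf A$ and the passive reserves have a constant sum. So the loss of a transaction equals the increase in the weight of the passive reserves of its AMM. Transactions that create an AMM, or act on one created by $\mathsf A$, leave $\hat\sigma$ unchanged, and we can ignore them. On the AMMs of the construction:

- A deposit or redeem does not decrease $r_i/S$, so it does not decrease either passive reserve. Its loss $\ell$ is non-negative, and each passive reserve grows by at most $\ell$.
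- A swap of $x$ units for $y$ changes the passive reserves by $\theta x$ and $-\theta y$. Its loss is $\theta(u-u')$, where $u$ and $u'$ are the input and output weights. These weights are integers on the prize AMM, and multiples of $1/(c(e)-1)$ on the AMMs of an edge $e$. Hence
$$u\ne u'\implies|u-u'|\ge1/V. \tag{7}$$

As long as no loss is negative, we have $0\le U\le V$, and the passive reserves of each AMM of the construction have total weight at least $R$.

Let $\eta=CV/R$. Since $H\ge2V^3$, we have $2V^2\eta\le\delta$. We prove by induction that each of these AMMs satisfies
$$\alpha\le a+2\delta+2V\eta\,(V-U),\qquad \beta\le1+2\delta+2V\eta\,(V-U). \tag{8}$$
This holds initially, by (5) and $\alpha\beta\le1$.

*Consequences of the invariant.* If (8) holds, then $\alpha\le a+3\delta$ and $\beta\le1+3\delta$. So both $X(r_1/r_0)$ and $X(r_0/r_1)$ are at most
$$\frac{c_0}{c_0-1}\Big(1+\frac2V\Big)\le\frac{c_0+2}{c_0-1}<X(b).$$
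By monotonicity, $r_1/r_0\in[1/b,b]$. The passive reserves have the same ratio, and their sum is at least $R/2$, so each is at least $R/(4b)$. We can thus apply Lemma 4.1 to the passive reserves, with $x=0$: a transaction that changes them by at most $h\le V$ changes $\alpha$ and $\beta$ by at most $\eta h/V$.

The portion of the AMM that belongs to $\mathsf A$ has weight at least $(1-\theta)R$ and at most $U\le V$. This gives item (a), and in particular $\theta\ge1/2$.

*Inductive step.* Consider a transaction with loss $\ell\ge0$. It raises the right-hand sides of (8) by $2V\eta\ell$, and it affects the rates of one AMM only. There are three cases.

1. *A deposit or redeem.* Here $\ell\le U\le V$, so the rates change by at most $\eta\ell/V\le2V\eta\ell$.
2. *A swap with $\ell>0$.* Here $u'<u\le V$, so the passive reserves change by at most $V$ and the rates by at most $\eta$. By (7), $\ell\ge1/(2V)$, and so $\eta\le2V\eta\ell$.
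3. *A swap with $\ell=0$.* Here $u'=u\le V$, so again the rates change by at most $\eta$. Suppose that the swap is forward. Then $u=u'\le\alpha u$, so before the swap $\alpha\ge1$, and hence $\beta\le1$. After it, $\beta\le1+\eta\le1+2\delta$, while $\alpha$ has not increased, by monotonicity. The backward case is symmetric, using $a\ge1$.

This proves (8).

*Item (b).* A transaction with negative loss is a swap with $u'>u$ and $u\le V$. Unless it is a forward swap on the prize AMM, we have $u'-u\le3\delta V<1/V$, contradicting (7). For a forward swap of $x\le V-1$ units on the prize AMM, the integer $u'-u$ is at most $(V-1)/V+3\delta V<1$, again a contradiction. Hence $x=V$. ∎

### Proof of Lemma 4.5

At the end of the sequence $U>V$, so some transaction has negative loss. By Lemma 4.4(b), the first one is a forward swap of $V$ units on the prize AMM. Just before it $U\ge V$, so all earlier losses are zero. In particular, all transactions before the first forward swap on the prize AMM have zero loss. The deposits and redeems among them change neither the passive reserves nor $\hat\sigma$.

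In the rest of the proof, "swap" means a swap on an AMM of the construction. We consider the first $k'=\min(k,2N)$ swaps.

*The swaps carry whole batches forward.* Each swap changes the passive reserves by at most $V$, so these stay within $2NV\le H$ of their initial values. By Lemma 4.1 and (5), $\alpha\ge a+\delta/2>1$, and so $\beta<1$. A backward swap would have positive loss. Thus all $k'$ swaps are forward, on entry or exit AMMs.

Let $c$ be the batch of the edge concerned. The input and output weights are equal, and $c$ and $c-1$ are coprime. So, for some integer $j\ge1$, an entry swap exchanges $jc$ units for $j(c-1)$, and an exit swap exchanges $j(c-1)$ units for $jc$.

*Deposits and redeems do not help to fund the swaps.* For $0\le i\le k'$, let $\mu_i$ be the integer vector obtained from the initial wallet by subtracting the inputs and adding the outputs of the first $i$ swaps. Each swap changes $\hat\sigma$ by $\theta$ times its change to $\mu$. By Lemma 4.4(a), in every state between swap $i$ and swap $i+1$ and for every atomic $\tau$,
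$$|\hat\sigma(\tau)-\mu_i(\tau)|\le2N\cdot V\cdot V/R<1.$$
Since $0\le\sigma(\tau)\le\hat\sigma(\tau)$, and both $\sigma(\tau)$ and $\mu_i(\tau)$ are integers, we get $0\le\sigma(\tau)\le\mu_i(\tau)$. So $\mu_i$ is non-negative and covers the input of swap $i+1$.

*The swaps define a run.* Define markings by
$$\mathbf m_i(v)=\mu_i(\tau_v)+\sum_{e\text{ entering }v}\pi(\tau_e)\,\mu_i(\tau_e).$$
Then $\mathbf m_0$ is the initial marking. An exit swap leaves the marking unchanged. An entry swap of $jc$ units for $e=(u,v)$ acts as a block of $j$ moves along $e$. These moves are possible because, before the swap, $\mathbf m_i(u)\ge\mu_i(\tau_u)\ge jc$. We obtain a run of at most $k'$ blocks.

If $k<2N$, then swap $k+1$ pays a positive amount of $\tau_z$, so $\mathbf m_k(z)\ge\mu_k(\tau_z)>0$. The only edge into $z$ has batch $V$, so the run is successful.

If $k\ge2N$, let $n$ be the number of moves in the run. There are at most $n$ entry swaps among the $2N$ swaps. There are also at most $n$ exit swaps, since each consumes at least one of the $n$ batches produced by entry swaps. Hence $n\ge N$. ∎

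## Appendix C. Proofs for Section 5

### Proof of Theorem 5.1

Swaps preserve the supply of each token, so the states they reach have polynomial size. A nondeterministic algorithm can guess an arbitrage one swap at a time, storing only the current state. By Savitch's theorem, $\mathrm{Arb}(SX)$ is in PSPACE.

For hardness, Lemmas 3.2 and 3.3 map a word to a terminating network that has a successful run exactly when the word is in the language. Multiply the capital and all batches by $c_0$; this does not change the runs.

Let $N=(V+1)^n$, where $n$ is the number of nodes. A run of a terminating network repeats no marking, so it has fewer than $N$ moves. The numbers $N$, $H$ and $R$ have polynomially many bits. By Lemma 4.2, $\Gamma$ can be built in polynomial time.

If the word is in the language, Lemma 4.3 gives an arbitrage with profit $G$. Conversely, suppose that some sequence of transactions increases the net worth of $\mathsf A$, as any arbitrage does. Case (b) of Lemma 4.5 is impossible, so the network has a successful run, and the word is in the language.

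A network with $E$ edges gives $2E+1$ AMMs. With Lemma 3.2(a), $E$ is an absolute constant, which proves item (a). With Lemma 3.2(b), the capital $V=c_0(4B+3)$ is polynomially bounded, which proves item (b). ∎

### Proof of Theorem 5.2

Let $c=V/2$. Consider the network with nodes $s,v,z$ and edges
$$s\xrightarrow{c+1}v,\qquad v\xrightarrow{c}s,\qquad v\xrightarrow{V}z.$$
While $z$ is empty, let $\xi$ be the amount on $s$. The first edge can be used exactly when $\xi\ge c+1$, the second when $\xi\le c$, and the third when $\xi=0$.

So every move is forced until $\xi=0$, and $\xi$ takes the values
$$2c,\ \ c-1,\ \ 2c-1,\ \ c-2,\ \ \dots,\ \ c+1,\ \ 0 .$$
These $2c-1$ moves alternate between the first two edges. One more move gives a successful run of $V$ moves, and every successful run has at least $V$ blocks.

Build $\Gamma$ with $N=V$ and $G=1$. It has six atomic token types and seven AMMs, with reserves at most $bR=16bCV^3(V^2+V)$. Lemma 4.3 gives an arbitrage of $2V+1$ swaps. In both cases of Lemma 4.5 we have $k\ge V$, and the swap on the prize AMM is a further one. ∎

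## Appendix D. Proofs for Section 6

### Proof of Lemma 6.1

For $p>0$, let $\psi(p)=\min(p,\ 1-\phi+\phi p)$. We claim that $\psi(p)\psi(q)\le\psi(pq)$. The product is clearly at most $pq$, so we compare it with $1-\phi+\phi pq$. If $q\le1$, then
$$\psi(p)\psi(q)\le(1-\phi+\phi p)\,q\le1-\phi+\phi pq,$$
and the case $p\le1$ is symmetric. If $p,q\ge1$, then
$$1-\phi+\phi pq-\psi(p)\psi(q)=\phi(1-\phi)(p-1)(q-1)\ge0 .$$

For $x,y\ge0$, the inequality $y\le x\cdot SX_\phi(x,r_0,r_1)$ is equivalent to
$$(r_0+\phi x)(r_1-y)\ge r_0r_1. \tag{9}$$
So a single swap from $(r_0,r_1)$ to $(r_0',r_1')$, in either direction, satisfies $\psi(r_0'/r_0)\,\psi(r_1'/r_1)\ge1$. By the claim, so does any sequence of swaps.

In particular, the two reserves cannot both decrease. Say that $x=r_0'-r_0\ge0$, and let $y=r_1-r_1'$. If $y\le0$ the statement is immediate. Otherwise the inequality just obtained is (9). ∎

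### Proof of Theorem 6.2

Suppose that such a cycle exists. Walk from $\tau$ to the cycle, go around it sufficiently many times, and return. This gives a closed walk whose internal rates have product $P>1$. Swapping $\varepsilon$ units along it returns $(P+o(1))\varepsilon$ units as $\varepsilon\to0$, which is an arbitrage for small $\varepsilon$.

Suppose that no such cycle exists. Give each token type connected to $\tau$ a weight: the largest product of initial internal rates along a walk from it to $\tau$. These weights are positive and finite, and $\tau$ has weight $1$. No single swap on an AMM in its initial state increases the weight of the wallet. By Lemma 6.1, applied to each AMM, no sequence of swaps does. So there is no arbitrage.

The condition is decided by the Bellman–Ford algorithm, with products of rationals in place of sums. ∎

### Proof of Theorem 6.3

*Upper bounds.* By Lemma 6.1, the swaps on each AMM can be replaced by at most one swap, without decreasing any final balance. Here we use that an integer $y$ bounded by the unrounded output is also bounded by the rounded one. With flash loans, the new swaps are enabled in any order. Their inputs are bounded by the token supplies, since the final balances are non-negative. So the problem is in NP.

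For a fixed number of AMMs, enumerate the directions of these swaps. For each choice, an arbitrage exists exactly when there are integers $x,y\ge0$ for each AMM that satisfy (9) and the linear constraints on the final balances. These inequalities define a convex set of fixed dimension. In fixed dimension, one can decide in polynomial time whether a convex set given by polynomial inequalities of bounded degree with integer coefficients contains an integer point [KP00].

*Lower bound.* Given positive integers $a_1,\dots,a_n\le T$, it is NP-complete to decide whether $T=\sum_i j_ia_i$ for some natural numbers $j_i$ [Lue75]. After scaling all the numbers, we may assume that $\phi T$ is an integer. Let $D=T^3$. The trader holds one unit of $\tau$, and the AMMs are
$$\{\phi Da_i:\tau,\ \ D+T:\tau_i\},\qquad \{\phi D:\tau_i,\ \ (D+T)a_i:\tau'\}\qquad(1\le i\le n),$$
$$\{\phi T^2:\tau',\ \ (T+1)^2:\tau\}.$$
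Give weight $1$ to $\tau$ and $\tau'$, and weight $a_i$ to $\tau_i$. Call the left-to-right direction forward.

Each AMM has weighted reserves of the form $(\phi E,\ E+h)$ with $h>0$. A backward swap therefore strictly loses weight. A forward swap of input weight $u$ gains, before rounding, the weight
$$\frac{u(h-u)}{E+u}.$$

For the first $2n$ AMMs, $E=Da_i$ and $h=Ta_i$. The expression is non-negative for $u\le T$, and it never exceeds $h^2/(4E)\le1/4$. As weights are integers, these swaps gain nothing after rounding.

For the last AMM, $E=T^2$ and $h=2T+1$, and the expression equals $1-(u-T)^2/(T^2+u)$. After rounding, the swap gains $1$ if $u=T$, and at most $0$ otherwise.

If $T=\sum_ij_ia_i$, the trader swaps $j_ia_i$ units of $\tau$ for $j_i$ units of $\tau_i$, and these for $j_ia_i$ units of $\tau'$. She then swaps $T$ units of $\tau'$ for $T+1$ units of $\tau$, making a profit of $1$.

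Conversely, take an arbitrage with at most one swap per AMM. It gains weight at least $1$. So it swaps exactly $T$ units forward on the last AMM, and all its other swaps preserve weight and are forward. The final wallet has weight $2$ and contains at least two units of $\tau$, so its balance of $\tau'$ is zero. Hence $T=\sum_ij_ia_i$, where $j_i$ is the amount of $\tau_i$ swapped for $\tau'$. ∎
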